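# A SHORT PROOF OF THE PLUG-IN SAMPLE COMPLEXITY FOR CONSTRAINED REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a two-lemma proof that any exact solution of a randomly perturbed empirical constrained MDP is feasible and $\epsilon$-optimal after $\tilde O\big(\frac{SAH^4}{\epsilon^2\zeta^2}\big)$ queries to a generative model. This is the main theorem of *Plug-in Sample Complexity for Constrained Reinforcement Learning*, after necessary corrections to its printed parameters. One lemma reduces the solver's output to a short list of policies, and the other evaluates each of them by an exponential moment. The proof needs no covering of value functions, no Bernstein inequality and no variance calculation.

## 1 INTRODUCTION

The most direct way to learn a constrained Markov decision process (CMDP) from a simulator is the **plug-in approach**: estimate the model and pass it to a solver. The danger is that the solver fits the sampling noise and returns a policy that is feasible only in the estimated model.

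Anonymous (n.d.), cited below as [PSC], showed that a small random perturbation prevents this, whichever exact solver is used. That proof has thirteen lemmas. It excludes simultaneous ties by a union bound over pairs of policies, orders the Lagrangian-optimal value functions in a chain, and covers the chain. It then applies Bernstein's inequality with two variance recursions and bounds the Lagrange multiplier.

We replace this argument by two short lemmas.

- **A short list of policies.** After the multiplier is rounded to a grid, the solver's policy agrees with a greedy policy at all but one state-level pair. Only polynomially many policies therefore need to be evaluated.
- **Evaluation without variances.** Markov's inequality shows that exponentiated empirical values nearly satisfy a Bellman inequality in the true model. One use of Hoeffding's lemma, on the total return, then gives the sharp power of $H$.

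**Theorem 1.** *Let $\epsilon\in(0,H]$, $\zeta\in(0,1]$ and $\delta\in(0,1)$. Suppose the Slater number $\check\zeta$ (Definition 1) satisfies $\check\zeta H\ge20\zeta\epsilon$. Algorithm 1 uses $\tilde O\big(\frac{SAH^4}{\epsilon^2\zeta^2}\big)$ samples. With probability at least $1-\delta$, its linear program is feasible and every optimal solution $\hat\pi$ satisfies*

$$V^{\hat\pi}(C)\le B,\qquad V^{\hat\pi}(R)\ge V^*-\frac{\epsilon}{10}\Big(\zeta+\frac{\zeta}{\check\zeta}\Big).$$

*In particular, $\hat\pi$ is $\epsilon$-strictly-optimal whenever $\zeta\le9\check\zeta$.*

This is Theorem 1 of [PSC] with three corrections.

1. The printed statement omits a condition $\zeta=O(\check\zeta)$, although its proof needs $\zeta\le4\check\zeta$. Without such a condition, the claim is false for every algorithm (Example 1).
2. When $\zeta H<4$, we shrink the perturbation by the factor $\zeta H/4$. The printed size can exceed the safety margin and make the output infeasible (Example 2).
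3. We read the constant $10^{-6}$ in the printed sample size as a misprint for $10^6$. Any constant of at least $10800$ works.

**Organization.** Section 2 fixes notation, Section 3 states the algorithm and explains the ideas, and Section 4 proves Theorem 1. Appendix A checks the parameters and gives the two examples. Appendix B states the three textbook facts used in the proof.

### 1.1 Related Works

**Constrained Markov decision processes.** Vaswani et al. (2022) obtained the minimax rate for discounted CMDPs with a primal-dual method whose multipliers lie on a grid. Liu et al. (2025) combine such a grid with independence across levels in the online finite-horizon problem, and Liu et al. (2026) give a primal-dual framework around unconstrained solvers. These guarantees concern particular solution methods. We borrow the grid, but use it only in the analysis.

Lu (2026) analyzes an empirical linear program over a policy library fixed in advance. Our last step, mixing an optimal policy with a safest one, is standard and appears there too. The only earlier proof we know for an arbitrary solver over all policies at this rate is [PSC]. The algorithm comes from that paper, as does the observation that one multiplier can create only one tie.

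**Plug-in approaches in standard RL.** The sharp analyses of Azar et al. (2012), Agarwal et al. (2020) and Li et al. (2024) rest on Bernstein's inequality and total-variance estimates. Li et al. also perturb rewards to separate action values, an idea akin to the isolation lemma of Mulmuley et al. (1987). Our near-tie estimate is of this kind. The recursion in our evaluation lemma is an inequality version of the exponential Bellman equation of risk-sensitive control (Howard & Matheson, 1972; Fei et al., 2021), applied here to a risk-neutral problem.

## 2 Preliminaries

**Constrained Markov decision process.** There are $S$ states, $A\ge2$ actions and $H$ levels. As in [PSC], level 1 contains only the initial state $s_{\rm ini}$. Action $a$ at the state-level pair $(s,h)$ produces a reward $r\in[0,1]$ with mean $R_{s,a,h}$, a violation $c\in[0,1]$ with mean $C_{s,a,h}$, and a next state $s'\sim P_{s,a,h}$.

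A policy $\pi$ assigns an action distribution $\pi_h(s)$ to each pair. For $F\in\{R,C\}$, let $V^\pi(F)=\mathbb E_{\pi,P}\sum_{h=1}^HF_{s_h,a_h,h}$. Given a threshold $B$, put

$$V^*=\max\{V^\pi(R):V^\pi(C)\le B\}.$$

A policy is *$\epsilon$-strictly-optimal* if $V^\pi(C)\le B$ and $V^\pi(R)\ge V^*-\epsilon$.

A *component* of $\pi$ is a deterministic policy whose action at every $(s,h)$ lies in the support of $\pi_h(s)$. A trajectory visits each pair at most once, so all actions can be drawn independently in advance. Hence the value of $\pi$ is an average of the values of its components, with the same weights in every model.

**The learning problem.** The learner may query any $(s,a,h)$ and receives an independent draw of $(r,c,s')$. It seeks an $\epsilon$-strictly-optimal policy from few queries.

## 3 Algorithm and Technique Overview

### 3.1 Algorithm Description

**Definition 1.** The Slater number is $\check\zeta=\big(B-\min_\pi V^\pi(C)\big)/H$.

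The safety margin $\Delta$, the perturbation size $\sigma$ and the number $K$ of perturbation values are

$$\Delta=\frac{\zeta\epsilon}{20},\qquad \sigma=\min\Big\{\frac{\epsilon}{10H^2},\frac{\Delta}{2H}\Big\},\qquad K=\Big\lceil\frac{2S^2H^2A^{4+2SH}}{\delta}\Big\rceil .$$

Fix an absolute constant $c_0\ge10800$, and let

$$\alpha=\frac\sigma K,\qquad \delta_1=\frac{\epsilon\delta\zeta^2}{12800S^2AH^5},\qquad N=\Big\lceil\frac{c_0H^3\log(1/\delta_1)}{\epsilon^2\zeta^2}\Big\rceil .$$

> **Algorithm 1** Perturbed Linear Programming [PSC]
>
> 1. Query each $(s,a,h)$ exactly $N$ times, and form the empirical means $\hat P,\hat R,\hat C$.
> 2. Draw each $\varsigma_{s,a,h}$ independently and uniformly from $\{\sigma/K,2\sigma/K,\dots,\sigma\}$.
> 3. Set $\tilde R=\hat R+\varsigma$, $\tilde C=\hat C-\varsigma$ and $\tilde P_{s,a,h}=(1-\alpha)\hat P_{s,a,h}+\frac\alpha S\mathbf 1$.
> 4. Return any optimal solution $\hat\pi$ of
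> $$\max_\pi\ \tilde V^\pi(R)\quad\text{s.t.}\quad\tilde V^\pi(C)\le B-\Delta.\tag{1}$$

Here $\tilde V^\pi(F)$ is the value computed from $(\tilde P,\tilde F)$. Likewise, $\hat V^\pi(F)$ is computed from $(\hat P,\hat F)$. Problem (1) is a linear program in the occupancy measure (Fact 1).

### 3.2 Technique Summary

**Main difficulty.** Unconstrained dynamic programming produces policies of the following kind.

**Definition 2.** A data-dependent policy $\pi$ is *backward* if, for every $h$, the rule $\pi_h$ is a function of $\varsigma$ and the samples at levels $h,\dots,H$.

For a backward policy, the empirical values at level $h+1$ are independent of the samples at level $h$. The solution of (1) need not be backward, because its multiplier and its choices among tied actions depend on all levels.

**Our solution.** Round the multiplier to a grid of $M$ points. This can change the best action only where two actions are within order $1/M$ of each other. At a fixed grid point, two such near-ties have probability of order $1/M^2$, small enough for a union bound over the grid. Each component of $\hat\pi$ is then described by one grid point and one exceptional action. Every fixed description of this form defines a backward policy.

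## 4 Analysis

### 4.1 Basic Property of Perturbed Planning

Put $M=\lceil25S^2A^4H^4/(\sigma^2\delta)\rceil$.

**Lemma 1.** *There is a list of at most $SAHM$ backward policies such that, with probability at least $1-\delta/2$, every component of every optimal solution of (1) is on the list.*

*Proof.* If $K<M$, list all deterministic policies, of which there are at most $A^{SH}\le K<M$. From now on, assume $K\ge M$.

**The list.** For $\lambda\in[0,1]$, consider the reward

$$X^\lambda=\lambda\tilde R-(1-\lambda)\tilde C=\lambda\hat R-(1-\lambda)\hat C+\varsigma .$$

Its optimal $Q$-function under $\tilde P$ is given by $Q^\lambda_{H+1}=0$ and

$$Q_h^\lambda(s,a)=X^\lambda_{s,a,h}+\sum_{s'}\tilde P_{s,a,h}(s')\max_{a'}Q^\lambda_{h+1}(s',a').\tag{2}$$

For each grid point $\mu\in\{1/M,2/M,\dots,1\}$, let $\pi^\mu$ be greedy for $Q^\mu$, with ties broken in a fixed order. For each $(\mu,s,a,h)$, list the policy that plays $a$ at $(s,h)$ and follows $\pi^\mu$ elsewhere. By (2), these policies are backward.

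**At most one near-tie.** Condition on the samples. Call $(s,h)$ *$\mu$-tied* if $|Q^\mu_h(s,a)-Q^\mu_h(s,a')|\le4H/M$ for some $a\ne a'$. By (2), this difference is $\varsigma_{s,a,h}$ plus a term that does not involve $\varsigma_{s,a,h}$. An interval of length $8H/M$ contains at most $8HK/(M\sigma)+1$ of the $K$ possible values of $\varsigma_{s,a,h}$. So, given the noise at all other pairs, $(s,h)$ is $\mu$-tied with probability at most

$$\binom A2\Big(\frac{8H}{M\sigma}+\frac1K\Big)\le\frac{5A^2H}{M\sigma}=:p .$$

Take distinct pairs $(s,h)$ and $(s',h')$ with $h\le h'$. Whether the second is $\mu$-tied does not depend on the noise at the first. Thus both are $\mu$-tied with probability at most $p^2$. Outside an event of probability at most $M(SH)^2p^2/2\le\delta/2$, every grid point therefore has at most one tied pair. Assume this holds.

**Rounding.** Let $\hat\pi$ solve (1). By linear programming duality (Fact 2), $\hat\pi$ is optimal for the unconstrained problem $(\tilde P,X^\lambda)$ for some $\lambda\in(0,1]$. Since $\alpha>0$, every pair is reached with positive probability under $\tilde P$. Hence every action in the support of $\hat\pi_h(s)$ maximizes $Q^\lambda_h(s,\cdot)$.

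Choose a grid point $\mu$ with $|\lambda-\mu|\le1/M$. Entrywise, $|X^\lambda-X^\mu|\le2/M$, so $|Q^\lambda-Q^\mu|\le2H/M$. Every action in the support of $\hat\pi_h(s)$ is thus within $4H/M$ of maximizing $Q_h^\mu(s,\cdot)$. Unless $(s,h)$ is $\mu$-tied, that action must be $\pi_h^\mu(s)$. Each component of $\hat\pi$ therefore differs from $\pi^\mu$ at no more than one pair, and is on the list. □

### 4.2 Sample Complexity Bounds (Proof of Theorem 1)

**Lemma 2.** *Let $\pi$ be a backward policy, let $F\in\{R,C\}$ and let $L>0$. With probability at least $1-2SAHe^{-L}$,*

$$|\hat V^\pi(F)-V^\pi(F)|\le\sqrt{\frac{H^3L}{2N}} .$$

*Proof.* Write $f$ for $r$ or $c$, according to $F$. Let $(f_i,s_i')_{i\le N}$ be the samples at $(s,a,h)$. The empirical values of $\pi$ satisfy $v_{H+1}=0$ and

$$q_h(s,a)=\frac1N\sum_{i=1}^N\big(f_i+v_{h+1}(s'_i)\big),\qquad v_h(s)=\mathbb E_{a\sim\pi_h(s)}\,q_h(s,a).$$

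Fix $\theta\in\mathbb R$. Put $m_h(s,a)=\mathbb E\,e^{\theta(f+v_{h+1}(s'))}$, where the expectation is only over a fresh draw $(f,s')$ at $(s,a,h)$.

Condition on $\varsigma$ and the samples at levels after $h$. Since $\pi$ is backward, this fixes $v_{h+1}$, so $e^{N\theta q_h(s,a)}$ has conditional mean $m_h(s,a)^N$. By Markov's inequality and a union bound, with probability at least $1-SAHe^{-L}$,

$$e^{\theta q_h(s,a)}\le e^{L/N}m_h(s,a)\qquad\text{for all }(s,a,h).$$

Fix samples and noise for which this holds, and run $\pi$ on a fresh trajectory $(s_h,a_h,f_h)_{h\le H}$ of the true model. Jensen's inequality over the action gives

$$e^{\theta v_h(s)}\le e^{L/N}\,\mathbb E_{\pi,P}\big[e^{\theta f_h}\,e^{\theta v_{h+1}(s_{h+1})}\mid s_h=s\big].$$

Iterate over $h$, and apply Hoeffding's lemma (Fact 3) to the return $\sum_hf_h\in[0,H]$:

$$e^{\theta\hat V^\pi(F)}\le e^{HL/N}\,\mathbb E_{\pi,P}\,e^{\theta\sum_hf_h}\le\exp\Big(\frac{HL}N+\theta V^\pi(F)+\frac{\theta^2H^2}8\Big).$$

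The two choices $\theta=\pm\sqrt{8L/(HN)}$ give the two sides of the claim. □

*Proof of Theorem 1.* The number of queries is $SAHN=\tilde O\big(\frac{SAH^4}{\epsilon^2\zeta^2}\big)$.

**A comparison policy.** Let $t=2\Delta/(\check\zeta H)$, which is at most 1 by hypothesis. In the true model, mix the occupancy measures of an optimal feasible policy and a minimum-violation policy with weights $1-t$ and $t$. By Fact 1, the mixture belongs to a policy $\pi^\circ$, and

$$V^{\pi^\circ}(C)\le B-2\Delta,\qquad V^{\pi^\circ}(R)\ge V^*-2\Delta/\check\zeta.\tag{3}$$

This policy does not depend on the data, so it is backward.

**Concentration event.** Apply Lemma 2 with $L=6\log(1/\delta_1)$ to $\pi^\circ$ and to every listed policy, for both $R$ and $C$. There are at most $\delta_1^{-5}$ such policies, so the total failure probability is at most $4SAH\delta_1\le\delta/2$ (Appendix A). Hence, with probability at least $1-\delta$, the conclusion of Lemma 1 holds and all these policies satisfy

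$$|\hat V^\pi(F)-V^\pi(F)|\le\epsilon\zeta\sqrt{3/c_0}\le\Delta/3.$$

Averaging over components extends this bound to every optimal solution $\hat\pi$ of (1).

The noise $\varsigma$ changes any value by at most $H\sigma\le\Delta/2$. Trajectories under $\tilde P$ and $\hat P$ can be coupled to agree except with probability $\alpha H$. So the change of kernel contributes at most $\alpha H^2\le\Delta/6$, as $K\ge3H$. Adding the three errors gives

$$|\tilde V^\pi(F)-V^\pi(F)|\le\Delta\qquad\text{for }\pi\in\{\pi^\circ,\hat\pi\},\ F\in\{R,C\}.\tag{4}$$

**Feasibility and optimality.** By (3) and (4), $\pi^\circ$ is feasible for (1), so (1) has an optimal solution. Every such solution satisfies $V^{\hat\pi}(C)\le\tilde V^{\hat\pi}(C)+\Delta\le B$, and

$$V^{\hat\pi}(R)\ge\tilde V^{\hat\pi}(R)-\Delta\ge\tilde V^{\pi^\circ}(R)-\Delta\ge V^*-2\Delta-\frac{2\Delta}{\check\zeta}=V^*-\frac\epsilon{10}\Big(\zeta+\frac\zeta{\check\zeta}\Big).\qquad\square$$

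## 5 Conclusion

The plug-in guarantee for CMDPs follows from a union bound over near-ties and an exponential moment bound. The proof also works with $K=M$, so each perturbation needs only $O(\log(1/\delta_1))$ random bits, compared with at least $2SH\log_2A$ in [PSC]. Both lemmas use the level structure of the finite-horizon model. We leave open whether an equally short argument handles discounted CMDPs.

## References

Alekh Agarwal, Sham Kakade, and Lin F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. In *COLT*, 2020.

Eitan Altman. *Constrained Markov Decision Processes*. CRC Press, 1999.

Anonymous [PSC]. Plug-in sample complexity for constrained reinforcement learning. Manuscript under double-blind review, n.d.

Mohammad Gheshlaghi Azar, Rémi Munos, and Bert Kappen. On the sample complexity of reinforcement learning with a generative model. In *ICML*, 2012.

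Yingjie Fei, Zhuoran Yang, Yudong Chen, and Zhaoran Wang. Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. In *NeurIPS*, 2021. arXiv:2111.03947.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Ronald A. Howard and James E. Matheson. Risk-sensitive Markov decision processes. *Management Science*, 18(7):356–369, 1972.

Gen Li, Yuting Wei, Yuejie Chi, and Yuxin Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Operations Research*, 72(1):203–221, 2024.

Chang Liu, Yunfan Li, and Lin F. Yang. Near-optimal sample complexity for online constrained MDPs. In *NeurIPS*, 2025. arXiv:2602.15076.

Xingtu Liu, Lin F. Yang, and Sharan Vaswani. Sample complexity bounds for linear constrained MDPs with a generative model. In *ALT*, 2026. arXiv:2507.02089.

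Chenbei Lu. A minimax theory for strictly feasible reinforcement learning in factored CMDPs. arXiv:2612.09261, 2026.

Ketan Mulmuley, Umesh V. Vazirani, and Vijay V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7(1):105–113, 1987.

Sharan Vaswani, Lin F. Yang, and Csaba Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. In *NeurIPS*, 2022. arXiv:2206.06270.

## A Parameter Settings

**The union bound.** Write $T=1/\delta_1$. Since $\epsilon\le H$ and $\zeta\le1$, we have $T\ge8SAH/\delta$, which is the inequality $4SAH\delta_1\le\delta/2$. Since $\sigma\ge\zeta\epsilon/(40H^2)$,

$$M\le\frac{80000\,S^2A^4H^8}{\epsilon^2\zeta^2\delta}\le A^2T^2\le T^4 .$$

Therefore $SAHM+1\le T^5$.

**The corrections.** The rest of this appendix is not needed for Theorem 1. Case i in Section 4.2 of [PSC] uses

$$5\epsilon_3\cdot\frac{H+\check\zeta H-2\epsilon_3}{\check\zeta H-2\epsilon_3}\le\epsilon,$$

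where $\epsilon_3=\zeta\epsilon/20$ is the margin in its Algorithm 1 and Appendix A. This inequality forces $\zeta\le4\check\zeta$, which the printed hypothesis $\check\zeta H\ge20\zeta\epsilon$ does not imply.

Both examples below satisfy the printed hypothesis. They have $S=H=1$, $B=1/2$, and two actions $0$ and $1$ with deterministic rewards $0$ and $1$. Let $q$ be the probability with which the output plays action 1.

**Example 1 (the printed hypothesis is insufficient).** Take $\zeta=1$ and $\epsilon\le1/40$. Action 0 has deterministic violation $1/2-20\epsilon$. Action 1 has a Bernoulli violation whose mean is either $1/2$ or $1/2+40\epsilon^2$. In both instances, $\check\zeta=20\epsilon$.

In the first instance, $\epsilon$-optimality requires $q\ge1-\epsilon$. In the second, feasibility requires $q\le1/(1+2\epsilon)<1-\epsilon$. A learner that succeeds with probability $3/4$ on both thus has output laws at total variation distance at least $1/2$. By Pinsker's inequality, their KL divergence is at least $1/2$.

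Each query contributes at most $4(40\epsilon^2)^2$ to this divergence, since $\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+x)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le4x^2$. So $\Omega(\epsilon^{-4})$ queries are necessary, whereas the printed statement promises $\tilde O(\epsilon^{-2})$.

**Example 2 (the printed perturbation is too large).** Let each action's violation equal its reward. Take $\zeta=\check\zeta=1/2$ and $\epsilon\le1/20$. The empirical model is exact, the margin is $\epsilon/40$, and the printed perturbation size is $\epsilon/10$. The constraint in (1) is tight at the optimum, so the true violation is

$$q=\frac12-\frac\epsilon{40}+q\varsigma_1+(1-q)\varsigma_0 .$$

With probability at least $9/16$, both perturbations exceed $\epsilon/40$. Then $q>B$, whatever the sample size.

## B Technical Lemmas

**Fact 1** (Occupancy measures; Altman, 1999). *For a fixed transition kernel, the vectors $d^\pi_{s,a,h}=\mathbb P_\pi(s_h=s,a_h=a)$ form a convex polytope as $\pi$ ranges over all policies. The value of $\pi$ for a reward $F$ is $\langle d^\pi,F\rangle$.*

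**Fact 2** (Linear programming duality). *Suppose $\hat d$ maximizes $\langle d,x\rangle$ over a polytope $D$ subject to $\langle d,y\rangle\le b$. Then $\hat d$ maximizes $\langle d,x-\beta y\rangle$ over all of $D$ for some $\beta\ge0$. Equivalently, it maximizes $\langle d,\lambda x-(1-\lambda)y\rangle$ for $\lambda=1/(1+\beta)\in(0,1]$.*

**Fact 3** (Hoeffding, 1963). *If $Z$ takes values in $[0,H]$, then $\mathbb E\,e^{\theta Z}\le\exp(\theta\,\mathbb EZ+\theta^2H^2/8)$ for every $\theta\in\mathbb R$.*
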